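# Sparse Markets with Perfect Stable Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected market with $n$ agents on each side has a perfect stable matching for all preferences only if all $n^2$ pairs are acceptable. I determine, up to a power of $\log\log n$, how many acceptable pairs a connected market needs when a fraction $\delta$ of the preference instances may fail, for $1/n\le\delta\le1/2$. The answer is $n\min\{\delta^{-1/3}\log n,\ \log^2 n\}$. For constant $\delta$, this is well below the $n\log^2 n$ threshold for random graphs.

## 1 Introduction

A *market* is a bipartite graph $G=(X+Y,E)$ whose vertices are agents and whose edges are the mutually acceptable pairs. In a *preference instance*, each agent strictly ranks its neighbors and prefers any of them to being unmatched. A matching is *stable* if no two adjacent agents prefer each other to what it gives them, and *perfect* if it covers everyone. Gale and Shapley (1962) show that every instance has a stable matching.

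Maaz (2020, Theorem 2) states that a connected market with $|X|=|Y|=n$ has a perfect stable matching in every instance exactly when it is complete. This also follows from Sumner's (1979) description of the graphs whose maximal matchings are all perfect. Connectivity matters here, since disjoint balanced bicliques always match everyone. Lee and Schwarz (2017) and Allman and Ashlagi (2023) study such blocks as interview schedules.

A second line of work draws both the graph and the preferences at random. Kanoria, Min and Qian (2021) and Pittel (2024) show that perfect stable matchings appear when the average degree has order $\ln^2 n$. Potukuchi and Singh (2024) locate the threshold at $(1+o(1))\ln^2 n$.

Thus a guarantee for all instances costs $n^2$ edges, while a random graph handles most instances with about $n\ln^2 n$. How sparse can a connected market be if we design it, and ask only that it handle most instances?

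I answer this up to a power of $\ln\ln n$, for every failure probability between $1/n$ and $1/2$. At constant failure probability the answer is about $n\ln n$, attained by attaching small bicliques to one agent of a random core. Most of the work is in the lower bound, which applies to every connected graph with $n$ agents on each side.

## 2 Main result

I call the agents of $X$ men and those of $Y$ women, write $N(\cdot)$ for neighborhoods in $G$, and abbreviate stable matching to SM. Put $L=\ln n$ and $\ell=\ln\ln n$. Throughout, $n$ is sufficiently large and all constants are absolute.

To draw a uniformly random instance, let each agent $v$ assign an independent uniform *cost* $c_v(w)\in(0,1)$ to each neighbor $w$, and prefer lower costs. I use three known facts.

* **(F1)** All SMs of an instance leave the same agents unmatched (McVitie and Wilson, 1970; Gale and Sotomayor, 1985).
* **(F2)** Deleting an unmatched agent changes nobody else's matched status. Deleting a matched agent changes the status of exactly one other: either an agent of the opposite side becomes unmatched, or one of the same side becomes matched. This follows by counting, because in the $X$-optimal SM a deletion weakly helps the same side and weakly hurts the other (Gale and Sotomayor, 1985).
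* **(F3)** For an agent $v$ of a market $H$, take the SM of $H-v$ that is optimal for the side opposite to $v$. The *menu* $A_H(v)$ consists of the neighbors who prefer $v$ to their outcome in it. The best stable partner of $v$ is its favorite member of $A_H(v)$, and $v$ is unmatched if the menu is empty (Gonczarowski, Heffetz and Thomas, 2026, Theorem 3.2). The menu does not depend on the costs $c_v$.

Let $f(G)$ be the probability that $G$ has no perfect SM. Let $m(n,\delta)$ be the least number of edges of a connected $G$ with $|X|=|Y|=n$ and $f(G)\le\delta$. Maaz's theorem says that $m(n,0)=n^2$.

### 2.1 A sparse market

Part (a) of the first lemma is due to Wilson (1972), and bounds like part (b) go back to Pittel (1992). I include a proof, which follows the last proposer as Potukuchi and Singh do.

**Lemma 1.** *Consider the $X$-optimal SM of $K_{p,p}$.*

*(a) The expected cost of a man's partner is at most $(1+\ln p)/p$.*

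*(b) For large $p$, with probability at least $1-2p^{-2}$, every man gets one of his first $\lceil54\ln^2p\rceil$ choices.*

*Proof.* Run deferred acceptance with the men entering one at a time. Send each proposal to a uniformly random woman, rejecting repeats. The run ends when every woman has had a proposal, which takes at most $p(1+\ln p)$ proposals in expectation. A man's $i$th smallest cost has mean $i/(p+1)$, so (a) follows by symmetry.

The run exceeds $\lceil4p\ln p\rceil$ proposals with probability at most $p^{-3}$. Fix a man $x$ and let him enter last. Suppose that he proposes to a new woman within this limit, having tried fewer than $p/2$ women. A woman with $i$ earlier proposers accepts with probability $1/(i+1)$. By convexity, $x$ is accepted with probability at least $1/(9\ln p)$.

If the run then continues, the next proposal to either this woman or the sole unmatched woman goes to the latter with probability $1/2$. That ends the run. So each such proposal by $x$ is his last with probability at least $1/(18\ln p)$. He therefore needs more than $\lceil54\ln^2p\rceil$ choices with probability at most $2p^{-3}$. Sum over $x$. ∎

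**Lemma 2.** *For $1/n\le\delta\le1/2$, we have $m(n,\delta)=O\big(n\min\{L(\ell/\delta)^{1/3},L^2\}\big)$.*

*Proof.* Build a random *core* from an instance on $K_{p,p}$. One man $h$ keeps all his edges, and every other man keeps his first $\lceil54\ln^2p\rceil$ choices. The core is connected, and conditional on its graph the preferences are uniform. With probability at least $1-2p^{-2}$, the $X$-optimal SM of $K_{p,p}$ survives and is a perfect SM of the core.

Put $s=\lceil3L(\ell/\delta)^{1/3}\rceil$. If $s>L^2/2$, use the core alone, with $p=n$.

Otherwise choose $p\in[ns/L^2,\ ns/L^2+s)$ so that $s$ divides $n-p$. Add $(n-p)/s$ copies of $K_{s,s}$, and join $h$ to one woman in each. This graph is connected and has $O(pL^2+ns)=O(ns)$ edges.

Use the matching above in the core and the $Y$-optimal SM in each copy. Only the joining edges can block. By Lemma 1(a) and independence, each does so with probability at most $(2L/p)(3\ell/s)$. The failure probability is therefore at most
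$$\frac2{p^2}+\frac ns\cdot\frac{6L\ell}{ps}\le\frac2{p^2}+\frac{6L^3\ell}{s^3}\le\delta .$$
In either case, some fixed choice of the core does at least as well as the average. ∎

### 2.2 A local obstruction

From here through Lemma 9, $G$ is connected, has $n$ agents on each side and $dn$ edges, and satisfies
$$f(G)\le\tfrac12,\qquad d\le aL^2/\ell^6. \tag{1}$$
I will show that $G$ resembles the construction: many agents lie in small pieces that meet the rest of the market only at agents of high degree. Set
$$\Delta=L^{10},\qquad \eta=\Delta^{-23},\qquad D=a_0L^2/\ell^4 .$$
The small constants $a_0$ and $a$ are fixed in Lemmas 5 and 7, in that order.

A *plan* selects some costs, and either *lowers* each into $(0,\eta)$ or *raises* it into $(1-\eta,1)$. At a given instance, a plan *forces* an event if the event holds for all replacement values in these intervals.

**Lemma 3.** *Fix $P\ge1$ of the costs. Suppose that with probability at least $q$, some plan changing at most $s$ of them forces an event $\mathcal E$. Then $\Pr(\mathcal E)\ge q(\eta/3P)^s$.*

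*Proof.* There are at most $(3P)^s$ plans, so one of them works with probability at least $q(3P)^{-s}$. Resample its costs. This preserves the distribution, and the new values fall in the required intervals with probability at least $\eta^s$. ∎

I classify the vertices as follows.

* A vertex is *small* if its degree is at most $\Delta$, and a *hub* if it has at least $\Delta^4$ small neighbors.
* $G'$ is the subgraph induced by the non-hubs of degree at most $\Delta^5$. It contains all small vertices and omits at most $2dn/\Delta^4$ vertices.
* A vertex is *risky* if it is unmatched with probability at least $n^{-1/4}$.
* A small vertex $v$ is *regular* if all its neighbors outside $G'$ are hubs, and no vertex is risky among $v$, its $G'$-neighbors, and their neighbors in $G$. All other vertices are *irregular*.
* A regular vertex is *$t$-low* if its degree in $G'$ is at most $t$. A vertex is *$t$-popular* if it has at least $100\ell t$ neighbors that are $t$-low.

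**Lemma 4.** *There are $O(dn/\Delta)$ irregular vertices.*

*Proof.* At most $2dn/\Delta$ vertices are not small. The non-hubs outside $G'$ have at most $(2dn/\Delta^5)\Delta^4$ small neighbors in total.

By (F2), changing one agent's costs changes the size of an SM by at most one. The Efron–Stein inequality then bounds the variance of this size by $n$. Since the size equals $n$ with probability at least $1/2$, its mean is at least $n-\sqrt{2n}$. Hence there are at most $3n^{3/4}$ risky vertices.

A vertex is matched whenever a neighbor ranks it first. So a risky vertex has fewer than $\Delta^5L$ neighbors in $G'$, and it spoils the regularity of at most $\Delta^{11}$ vertices. Finally, $n^{3/4}\Delta^{11}=o(n/\Delta)$. ∎

An *admirer* of a hub $h$ is a small neighbor $v$ that ranks $h$ first and has $c_h(v)\le\Delta^{-2}$. Small neighbors are admirers independently, each with probability at least $\Delta^{-3}$. By the Chernoff bound, with probability at least $1-n^{-2}$ every hub has at least $\Delta/2$ admirers.

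A small vertex is *detached* if every adjacent hub gives it cost above $\Delta^{-2}$. This has probability at least $1-1/\Delta$. In any SM, a hub with an admirer in the market is matched and prefers its partner to every detached vertex.

The next lemma is the heart of the lower bound. By symmetry, it also holds with the sides exchanged.

**Lemma 5.** *Let $4\le t\le D$, and let $T$ be a set of at most $10\ell$ vertices of $G'$. Let $X_0\subseteq T$ be a nonempty set of $t$-low men such that $G[T-x]$ has a perfect matching for each $x\in X_0$. Then some woman of $G'$ who is not $t$-popular is adjacent to all of $X_0$.*

*Proof.* Suppose there is no such woman. Let $W$ be the set of $G'$-neighbors of $X_0$ outside $T$, so that $|W|+1\le\Delta$. I will find a risky vertex in $R=X_0\cup W\cup N(W)$, contradicting regularity. The argument probes the market by truncating lists, a device familiar from Knuth, Motwani and Pittel (1990).

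Put $\tau=t^{-1/2}$ and $k=\lceil200\ell\sqrt t\rceil$. Let $H_0=G-T$. Obtain $H_1,\dots,H_{|W|}$ by *truncating* the women of $W$ one at a time, that is, deleting the edges to which the woman assigns cost above $\tau$. Let $M_j$ be the $X$-optimal SM of $H_j$.

Let $U_j$ and $Z_j$ be the agents of $H_j$ left unmatched by $M_j$ that lie in $W$ and in $N(W)$, respectively. By stability, any edge of $H_0$ between two unmatched agents joins $U_j$ to $Z_j$. A *suitor* of a woman at stage $j$ is a neighbor in $H_0$ who prefers her to his outcome in $M_j$.

Let $V^*$ be the set of vertices within $G'$-distance 3 of $T$. Call an edge of $G$ *local* if it meets $V^*$. Then $|V^*|\le\Delta^{16}$, and there are at most $\Delta^{21}$ local edges.

**Step 1: a typical instance.** The following hold together with probability $1-o(1)$.

1. Every hub has an admirer outside $T$, and every man of $X_0$ is detached.
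2. All costs on local edges lie in $(\eta,1-\eta)$. In every $M_j$, every matched man adjacent to $V^*$ has a partner of cost below $1-\eta$.
3. At every stage, each woman of $V^*\setminus T$ without a partner of cost at most $\tau$ has at most $k$ suitors.
4. Each $x\in X_0$ has at most $k$ neighbors $w\in W$ with $c_w(x)\le\tau$.
5. Each $t$-popular $g\in W$ has a detached $t$-low neighbor $x_g\notin T$ with $c_g(x_g)\le\tau$, who prefers $g$ to every other $G'$-neighbor $w$ with $c_w(x_g)\le\tau$.

Property 1 follows from the estimates above. By (F3), a man has a partner of cost at least $1-\eta$ in $M_j$ with probability at most $\eta$. So property 2 fails with probability $O(\Delta^{22}\eta)$.

For property 3, run deferred acceptance, letting men propose along deleted edges and be rejected. Reveal a woman's costs as proposals reach her. Every suitor proposes to her, so a violation requires her first $k$ proposers all to have cost above $\tau$. The total probability is at most $\Delta^{17}(1-\tau)^k\le\Delta^{-3}$.

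Property 4 is a Chernoff bound for a variable of mean at most $\sqrt t$.

For property 5, $g$ has at least $90\ell t$ candidates outside $T$, and they succeed independently. A candidate of $G'$-degree $i\le t$ succeeds with probability at least
$$\Big(1-\frac1\Delta\Big)\frac{1-(1-\tau)^i}{i}\ge\frac1{2t}.$$
So property 5 fails with probability at most $\Delta e^{-45\ell}$.

Fix an instance with all five properties. I show that some plan changing at most $6k$ local costs forces an unmatched vertex in $R$.

**Step 2: making a matching stable.** Let $M'\subseteq M_j$. Let $S$ consist of $T$, $U_j$, and the ends of the edges in $M_j\setminus M'$, and assume $S\subseteq V^*$. Let $F$ be a set of at most $2k$ edges, each meeting $S$, such that $M'\cup F$ is a maximal matching of $G$. Assume that it covers $S$ with at most the following two exceptions:

* one woman outside $T$ who has at most $k$ suitors;
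* one man of $X_0$, allowed only if $j=|W|$.

I claim that a plan with at most $6k$ local changes makes $M'\cup F$ stable in $G$.

Lower both costs on each edge of $F$. For each uncovered $u\in S$, raise $c_v(u)$ for every neighbor $v$ that is covered by $M'$ and prefers $u$ to its partner. If $u$ is a woman, these neighbors are among her suitors. If $u\in X_0$, they are not hubs, by property 1. They are then truncated women of $W$, and property 4 bounds their number by $k$. After the change, each such $v$ prefers its partner to $u$, by property 2 or because $\tau<1-\eta$.

Consider an edge outside $M'\cup F$ with an end $u\in S$. The edge is local, so both its costs exceed $\eta$. It therefore cannot block if either end is covered by $F$. Otherwise $u$ is uncovered, so by maximality the other end is covered by $M'$, and that end now prefers its partner.

An edge missing $S$ could block only if it already blocked $M_j$ in $H_0$. It would then be a deleted edge. Its woman is truncated and lies outside $U_j$, so she prefers her partner. This proves the claim.

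**Step 3: choosing the matching.** Call stage $j$ *tame* if $U_j=Z_j=\emptyset$, or if $|U_j|=|Z_j|+1$ and $U_j$ is completely joined to $Z_j$ in $G$. At a tame stage, property 3 gives $|Z_j|\le k$. This gives $|F|\le2k$ in the constructions below.

*Case 1: stage 0 is not tame.* Then $Z_0\ne\emptyset$ or $|U_0|\ge2$. Choose $x\in X_0$ and lower the costs on a perfect matching of $T-x$. These pairs become mutual first choices, and the remaining market is $H_0$ with $x$ added. By (F2), adding $x$ rescues no unmatched man and at most one unmatched woman. So a vertex of $U_0\cup Z_0$ stays unmatched.

*Case 2: the first stage that is not tame is $j\ge1$.* Let $w$ be the woman just truncated. If she were matched, $M_j$ would be stable in $H_{j-1}$, and stage $j$ would be tame by (F1). So $M_j$ is an SM of $H_{j-1}-w$.

By (F2), $w\notin U_{j-1}$, and $U_j=U'+w$ for some $U'\subseteq U_{j-1}$. Also, $Z_j$ is $Z_{j-1}$ with at most one new man. I choose $y\in U_j$ and a maximal matching $F_0$ of $G[(U_j-y)\cup Z_j]$ that is not perfect and misses at most one woman.

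* If $|U'|\ne|Z_j|$, take $y=w$ and a maximum matching. It misses at most one woman because stage $j-1$ is tame.
* If $|U'|=|Z_j|$ and some $w'\in U'$ and $z\in Z_j$ are not adjacent, then $z$ is the new man. Take $y=w$, and match $U'-w'$ with $Z_{j-1}$.
* Otherwise, since stage $j$ is not tame, $w$ has a non-neighbor $z\in Z_j$. Take any $y\in U'$, and match $U'-y$ with $Z_j-z$.

Choose $x\in X_0$ adjacent to $y$. Let $F$ consist of $F_0$, the edge $xy$, and a perfect matching of $T-x$. Step 2 applies with $M'=M_j$, and leaves a vertex of $U_j\cup Z_j$ unmatched.

*Case 3: every stage is tame.* Take $j=|W|$. If $U_j=\emptyset$, choose any $x\in X_0$. Apply Step 2 with $M'=M_j$ and with $F$ a perfect matching of $T-x$. This leaves $x$ unmatched.

Otherwise pick $g\in U_j$, and let $F_0$ match $U_j-g$ with $Z_j$. If some $x\in X_0$ is not adjacent to $g$, add a perfect matching of $T-x$ to $F_0$. Step 2, with $M'=M_j$, leaves $x$ and $g$ unmatched.

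If $g$ is adjacent to all of $X_0$, she is $t$-popular by assumption. Take $x_g$ from property 5. The edge $x_gg$ is present in $H_j$, so $x_g$ has a partner $y$ whom he prefers to $g$. As he is detached and regular, $y$ lies in $G'$, and hence in $V^*$. Property 5 gives $c_y(x_g)>\tau$. Thus $y\notin W$, so she has no neighbor in $X_0$. By property 3 she has at most $k$ suitors.

Choose $x\in X_0$ and put $M'=M_j-x_gy$. Let $F$ consist of $F_0$, the edge $x_gg$, and a perfect matching of $T-x$. If $y$ still has an uncovered neighbor, add one such edge at $y$. Every neighbor of $x$ is now covered, the matching is maximal, and Step 2 leaves $x$ unmatched.

**Step 4: the probability.** By Lemma 3, some vertex of $R$ is unmatched with probability at least
$$\tfrac12\big(\eta/6\Delta^{21}\big)^{6k}=\exp\big(-O(\ell^2\sqrt D)\big)\ge n^{-1/5},$$
provided $a_0$ is small enough. Since $|R|\le\Delta^7$, some vertex of $R$ is risky. ∎

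### 2.3 Islands

All distances in this subsection are measured in $G'$.

**Lemma 6.** *Let $4\le t\le D$.*

*(a) Two $t$-low vertices on the same side, at distance at most 20, have a common $G'$-neighbor that is not $t$-popular.*

*(b) A ball of radius 10 contains $O(t\ell^2)$ vertices that are $t$-low.*

*Proof.* For (a), apply Lemma 5 to a shortest path, with $X_0$ its two ends.

For (b), put $b=100\ell t$ and $r=\lfloor\log_2t\rfloor+1$. Suppose the ball contains at least $(r+3)b$ men that are $t$-low. Fix one of them, $x_0$, and let $\Gamma_0$ be his $G'$-neighbors that are not $t$-popular. By (a), each of the other men has a neighbor in $\Gamma_0$.

Suppose that men $x_1,\dots,x_i$ and women $w_1,\dots,w_i\in\Gamma_0$ have been chosen, where $i<r$. Let $\Gamma_i$ be the women of $\Gamma_0$ adjacent to all of $x_0,\dots,x_i$. At least $2b$ of our men differ from $x_0$ and are adjacent to none of $w_1,\dots,w_i$. By averaging, one of them, $x_{i+1}$, is adjacent to at most half of $\Gamma_i$. Let $w_{i+1}$ be a neighbor of his in $\Gamma_0$.

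Since $|\Gamma_0|\le t$, we end with $\Gamma_r=\emptyset$. The paths $x_0w_ix_i$ form a tree on $2r+1\le10\ell$ vertices, and deleting any one man from it leaves a graph with a perfect matching. This contradicts Lemma 5 with $X_0=\{x_0,\dots,x_r\}$. The same bound holds for women. ∎

An *island* is a component of $G'$ that has equally many men and women, consists of at most $L^2$ vertices, all regular, and lies within distance 8 of one of its vertices.

**Lemma 7.** *Only $O(dn\ell^6/L^2)$ vertices lie outside islands, and*
$$\sum_{\text{islands }I}\frac1{|I|}=\Omega\Big(\frac n{d^2\ell^4}\Big).$$

*Proof.* Call a regular vertex *wide* if it is not $D$-low. There are at most $2dn/D$ wide vertices. Call a $D$-low vertex *crowded* if its ball of radius 10 contains an irregular vertex or at least $D$ wide vertices. By Lemmas 4 and 6(b) and double counting, the number of crowded vertices is
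$$O(D\ell^2)\cdot O\Big(\frac{dn}\Delta+\frac{dn}{D^2}\Big)=O\Big(\frac{dn\ell^6}{L^2}\Big).$$

Let $v_0$ be $D$-low and not crowded. Suppose that $v_0v_1\cdots v_9$ is a shortest path. By Lemma 6(a), $v_5$ and $v_9$ are not both $D$-low, so one of them is wide. Its $G'$-neighbors are regular and lie at even distances between 4 and 10 from $v_0$. By Lemma 6(a) again, they are all wide. There are more than $D$ of them, so $v_0$ is crowded, a contradiction.

The component of $v_0$ therefore lies within distance 8 of $v_0$. It has $O(D\ell^2)\le L^2$ vertices, all regular, so it is an island unless it is unbalanced.

By (1), $G$ has a perfect matching, and every unbalanced component has a vertex matched outside $G'$ in it. So the unbalanced components just described contain at most $2dnL^2/\Delta^4$ vertices. This proves the first claim.

Choose $a$ so that at most $n/2$ vertices lie outside islands. At most $n/2$ vertices have degree above $4d$, so the islands contain at least $n$ vertices that are $4d$-low. By Lemma 6(b), the number $\nu$ of islands is $\Omega(n/(d\ell^2))$. The Cauchy–Schwarz inequality gives $\sum_I1/|I|\ge\nu^2/(2n)$. ∎

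### 2.4 The cost of connecting the islands

Since $G$ is connected, every island has a vertex adjacent to a hub. Choose one, and call it the island's *port*. After exchanging the sides if necessary, the islands whose ports are women contribute at least half of the sum in Lemma 7.

Call an island $I$ *sealed* if all its men are detached and every hub in $Y$ has an admirer. This event does not involve the costs of any hub in $X$, and it fails with probability at most $|I|/\Delta+n^{-2}$.

The men of a sealed island can be stably matched only within it. So if one of its women is matched to a hub, one of its men is unmatched. The next lemma shows that hubs have too few other options to avoid this.

**Lemma 8.** *There is $Q_0=O(dn\ell^7/L^3)$ such that the following holds for each hub $h\in X$. With probability at least $1/4$, the SMs of $G-h$ match all its men and $|A_G(h)|\le Q_0$.*

*Proof.* Call $y\in A_G(h)$ *good* if $G-h-y$ has a perfect SM and $y$ is not in a sealed island. This does not depend on the costs $c_h$. If $G$ has a perfect SM, the best stable partner of $h$ is good.

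I bound the expected number of good women. Those who are not small, or who lie in unsealed islands, contribute $O(dn/\Delta+nL^2/\Delta)$.

It remains to consider a small neighbor $y$ of $h$ outside the islands. Put $\kappa=\lfloor L/(500\ell)\rfloor$. Let $q_y$ be the probability that $G-h-y$ has a perfect SM and $|A_{G-h}(y)|\le\kappa$. By (F3), $y\in A_G(h)$ exactly when she prefers $h$ to every member of $A_{G-h}(y)$. Her own costs are independent of that menu, so
$$\Pr(y\text{ is good})\le q_y+1/\kappa .$$

Also by (F3), except with probability $\Delta\eta$, no neighbor of $y$ has a partner of cost at least $1-\eta$ in the $X$-optimal SM of $G-h-y$. When this holds along with the event defining $q_y$, raise $c_x(y)$ for all $x\in A_{G-h}(y)$. The same matching is then stable in $G-h$, and $y$ is its only unmatched agent.

By Lemma 3, $y$ is the only unmatched agent of $G-h$ with probability at least $(q_y-\Delta\eta)n^{-1/2}$, since $(\eta/3\Delta)^\kappa\ge n^{-1/2}$. These events are disjoint for different $y$. Hence $\sum_yq_y\le n\Delta\eta+\sqrt n$.

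By Lemma 7, the expected number of good women is therefore $O(dn\ell^7/L^3)$. Let $Q_0$ be four times this bound. Given all costs except his own, the best stable partner of $h$ is uniform in $A_G(h)$. Thus
$$\Pr\big(G\text{ has a perfect SM and }|A_G(h)|>Q_0\big)\le\tfrac14 .$$
By (1), with probability at least $1/4$, $G$ has a perfect SM and $|A_G(h)|\le Q_0$. In that case (F2) shows that all men of $G-h$ are matched. ∎

**Lemma 9.** *Under (1), if $d_{\max}$ is the maximum degree of $G$, then*
$$f(G)=\Omega\Big(\max\Big\{\frac{L^3}{d^3\ell^{11}},\ \frac n{d^2\ell^4\,d_{\max}}\Big\}\Big).$$

*Proof.* Put $Q=\min\{Q_0,d_{\max}\}$. For a hub $h\in X$, let $J_h$ be the event in Lemma 8. It does not depend on $c_h$, and it implies $|A_G(h)|\le Q$.

Let $\beta_h$ count the ports that rank $h$ first, and let $\beta'_h$ count those among them whose islands are sealed. All these ports belong to $A_G(h)$. Let $E_h$ be the event that $J_h$ holds and that the $X$-optimal SM matches $h$ to a port counted by $\beta'_h$. By (F3),
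$$\Pr(E_h)\ge\mathbb E[\beta'_h\mathbf 1_{J_h}]/Q .$$

On $E_h$, a man in that port's island is unmatched. He is the only unmatched man, because an SM of $G-h$ already has $n-1$ edges, and by (F2) adding $h$ cannot reduce this number. His island determines the port, and the port's partner is $h$. The events $E_h$ are therefore disjoint, and $f(G)\ge\sum_h\Pr(E_h)$.

The variable $\beta_h$ is a sum of independent indicators. Writing $\mu_h$ for its mean,
$$\mathbb E[\beta_h\mathbf 1_{J_h}]\ge\frac{\mu_h}4-\mathbb E|\beta_h-\mu_h|\ge\frac{\mu_h}4-\sqrt{\mu_h}\ge\frac{\mu_h}8-2 .$$

The port of $I$ ranks some hub first with probability at least $1/|I|$. So Lemma 7 gives $\sum_h\mu_h=\Omega(n/(d^2\ell^4))$. The number of hubs and the expected number of unsealed islands are both $O(n/\Delta)$, which is negligible in comparison. Summing over $h$ gives $f(G)=\Omega(n/(d^2\ell^4Q))$. ∎

The two bounds now combine.

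**Theorem 1.** *There are constants $\gamma,C>0$ such that, for all sufficiently large $n$ and all $1/n\le\delta\le1/2$,*
$$\gamma n\min\Big\{\frac{\ln n}{\delta^{1/3}(\ln\ln n)^{11/3}},\ \frac{\ln^2n}{(\ln\ln n)^6}\Big\}\le m(n,\delta)\le Cn\min\Big\{\frac{\ln n\,(\ln\ln n)^{1/3}}{\delta^{1/3}},\ \ln^2n\Big\}.$$

*Proof.* The upper bound is Lemma 2. For the lower bound, take a connected $G$ with $dn$ edges and $f(G)\le\delta$. Either $d>aL^2/\ell^6$, or (1) holds and Lemma 9 gives $d^3=\Omega(L^3/(\delta\ell^{11}))$. ∎

The two sides differ by a factor of $O((\ln\ln n)^6)$. I have not determined the exact power of $\ln\ln n$.

### 2.5 Equivalent statements

In a balanced market, a matching is perfect exactly when it saturates $X$. By (F1), Theorem 1 is therefore unchanged if success means that some SM, every SM, or the output of deferred acceptance saturates $X$. In particular, no rule for choosing among stable matchings avoids the lower bound.

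## 3 Applications

### 3.1 Demonstrative examples

The table gives the least number of edges of a connected balanced market. The first three rows hold up to a power of $\ln\ln n$, and the last is Maaz's theorem.

| Fraction of instances allowed to fail | Edges needed |
|---|---|
| a constant in $(0,1/2]$ | $n\ln n$ |
| $(\ln n)^{-\alpha}$, with $0<\alpha\le3$ fixed | $n(\ln n)^{1+\alpha/3}$ |
| between $1/n$ and $(\ln n)^{-3}$ | $n\ln^2n$ |
| $0$ | $n^2$ |

Taking $\delta=(\ln\ln n)^{-2}$ gives connected markets of average degree $O(\ln n\ln\ln n)$ that match everyone with probability tending to one. For a random graph of the same density, this probability tends to zero (Potukuchi and Singh, 2024).

A small example explains why I have not used the local criterion in Maaz's Theorem 1, whose necessity direction fails. Let $x_1,\dots,x_4$ have neighborhoods $\{y_1,y_2,y_3\}$, $\{y_1,y_2\}$, $\{y_3,y_4\}$ and $\{y_3,y_5\}$. Every maximal matching, and hence every SM, saturates $X$. Yet $|N(N(x_1))|>|N(x_1)|$, and $x_1$ has no neighbor of degree one. The equality $m(n,0)=n^2$ is unaffected. It follows from Sumner's theorem, since any maximal matching is stable when partners rank each other first.

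### 3.2 Markets with bounded lists

The construction asks one agent to rank a very long list. Any substantial saving over a random graph requires such an agent.

**Corollary 1.** *Let $n$ be sufficiently large, and let $G$ be connected with $|X|=|Y|=n$ and $f(G)\le1/2$. If every degree is below $n/\ln^4n$, then $G$ has more than $a\,n\ln^2n/(\ln\ln n)^6$ edges.*

*Proof.* Otherwise (1) holds, and Lemma 9 gives $d_{\max}=\Omega(n/(d^2\ell^4))=\Omega(n\ell^8/L^4)$. This exceeds $n/L^4$ for large $n$. ∎

So among connected balanced markets without such long lists, random graphs are optimal up to a factor of $O((\ln\ln n)^6)$.

## References

M. Allman and I. Ashlagi. Interviewing matching in random markets. arXiv:2305.11350, 2023.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.

D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics*, 11:223–232, 1985.

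Y. A. Gonczarowski, O. Heffetz and C. Thomas. Strategyproofness-exposing descriptions of matching mechanisms. arXiv:2209.13148, version of September 2026.

Y. Kanoria, S. Min and P. Qian. The competition for partners in matching markets. arXiv:2006.14653; conference version in SODA, 2021.

D. E. Knuth, R. Motwani and B. Pittel. Stable husbands. *Random Structures & Algorithms*, 1:1–14, 1990.

R. S. Lee and M. Schwarz. Interviewing in two-sided matching markets. NBER Working Paper 14922, revised 2017.

M. Maaz. Saturating stable matchings. arXiv:2011.06046, 2020.

D. G. McVitie and L. B. Wilson. Stable marriage assignment for unequal sets. *BIT*, 10:295–309, 1970.

B. Pittel. On likely solutions of a stable marriage problem. *Annals of Applied Probability*, 2:358–401, 1992.

B. Pittel. On constrained matchings, stable under random preferences. arXiv:2406.10319, 2024.

A. Potukuchi and S. Singh. Unbalanced random matching markets with partial preferences. arXiv:2402.09667, 2024.

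D. P. Sumner. Randomly matchable graphs. *Journal of Graph Theory*, 3:183–186, 1979.

L. B. Wilson. An analysis of the stable marriage assignment algorithm. *BIT*, 12:569–575, 1972.
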